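# Least-Favorable Models for Estimation under Convex Data Uncertainties, with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the compact convex uncertainty sets for which every overdetermined min-max least-squares problem is solved by ordinary least squares applied to one worst-case model. With $n\ge2$ unknowns, this happens if, and only if, for every $x$ the Jacobian of the projection onto the set of possible errors $\delta A\,x$ has, almost everywhere, a largest eigenvalue of multiplicity at least $n$. For several norm-bounded sources with arbitrary bounds, the criterion becomes an explicit eigenvalue test. When the sources perturb submatrices, it becomes a rule for counting shared rows. We apply the results to antenna arrays and image restoration.

## 1. Introduction and problem formulation

This paper studies the orthogonality condition in estimation with bounded data uncertainties (BDU). Sayed and Chandrasekaran [1] considered separate norm bounds on the column blocks of a data matrix. They showed that a solution with nonzero blocks has a residual orthogonal to a worst-case perturbed matrix, just as in least-squares theory. We determine exactly which uncertainty descriptions have this feature.

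Let $N>n$, and let $\mathcal U\ne\{0\}$ be a compact convex set of real $N\times n$ matrices containing $0$. Consider

$$J_*=\min_x J(x),\qquad J(x)=\max_{\Delta\in\mathcal U}\|(A+\Delta)x-b\|, \tag{1}$$

where, as in [1], vector norms are Euclidean, matrix norms are spectral, and

$$\operatorname{rank}(A)=n,\qquad b\notin\mathcal R(A). \tag{2}$$

A solution $\hat x$ exists since $J(x)\ge\|Ax-b\|$. Call $\Delta^o\in\mathcal U$ *least favorable* if $\min_x\|(A+\Delta^o)x-b\|=J_*$. Equivalently, for one (and then every) solution $\hat x$, the matrix $\Delta^o$ attains $J(\hat x)$ and

$$(A+\Delta^o)^T\big[(A+\Delta^o)\hat x-b\big]=0. \tag{3}$$

The pair $(\hat x,\Delta^o)$ is then a saddle point of (1). We say that $\mathcal U$ has the *orthogonality property* if a least-favorable perturbation exists for all data satisfying (2).

The usual minimax theorems do not apply, since the cost is convex in both variables. Indeed, take $A=\mathrm{col}\{1,0\}$, $b=\mathrm{col}\{1,\epsilon\}$, and $\Delta=\mathrm{col}\{\delta,0\}$ with $|\delta|\le1/2$. Each model has least-squares residual $|\epsilon|$, while $J_*>1/2$.

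Two integers will describe the answer. For a compact convex set $C\subset\mathbb R^N$, let

$$F_C(r)=\arg\max_{c\in C}\|c+r\|.$$

We call $F_C(r)$ a *tie* if it has more than one point. Its dimension is that of its affine hull. Let $\tau(C)$ be the smallest dimension of a tie, with $\tau(C)=\infty$ if $C$ is a point. Any other $C$ has a tie when $-r$ is the center of its smallest enclosing ball, so that $\tau(C)\le\dim C$.

Next, let $\pi$ be the nearest-point projection onto $C$. It is Lipschitz, hence differentiable almost everywhere, and its Jacobian $D\pi$ is symmetric with eigenvalues in $[0,1]$. Let $\mu(C)$ be the greatest integer such that the largest eigenvalue of $D\pi(w)$ has at least that multiplicity for almost every $w$. For a smooth body, this is the smallest multiplicity of the largest principal radius of curvature. Writing $\mathcal Ux=\{\Delta x:\Delta\in\mathcal U\}$, define

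$$\tau=\min_x\tau(\mathcal Ux),\qquad \mu=\min_x\mu(\mathcal Ux).$$

We shall prove that the orthogonality property is equivalent to $\tau>n$ and, when $n\ge2$, to the local condition $\mu\ge n$. No smoothness or symmetry of $\mathcal U$ is assumed.

The orthogonality results of [1, 2] rely on explicit worst-case perturbations. Structured uncertainties are treated in [3], and the relation between robustness and regularization in [4, 5]. General results on least-favorable parameters rest mainly on concavity in those parameters [6, 7], and robust least-squares problems without saddle points appear in [8]. We know of no earlier characterization of the orthogonality property.

Our tools have a longer history. Critical points of distance functions are central to the theory of taut submanifolds [9, 10], and a related local-to-global theorem for cut loci is in [11]. Morse theory with Lipschitz gradients is developed in [12]. Section 4 also uses the selection and fixed-point method of topological minimax theory [13]; see [14] for topological refinements of Carathéodory's theorem.

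Throughout, $\mathbb B$ is a Euclidean unit ball, $P_V$ is the projector onto a subspace $V$, and $\operatorname{ri}$ denotes relative interior.

## 2. The case of a low-dimensional tie

We first show that a single tie of dimension at most $n$ destroys the property.

**Lemma 1** *If $\tau\le n$, then there is a nonempty open set of data satisfying (2) for which no least-favorable perturbation exists.*

**Proof:** Let $F=F_{\mathcal Ux_0}(r)$ be a tie of dimension at most $n$; necessarily $x_0\neq0$. Let $D$ be the subspace parallel to its affine hull. On the compact set $\mathcal W=\{\Delta\in\mathcal U:\Delta x_0\in F\}$, the vectors $e(\Delta)=r+\Delta x_0$ have a common norm $\rho>0$.

Choose $\Delta_1,\Delta_2\in\mathcal W$ with distinct $e_i=e(\Delta_i)$, and set

$$\bar e=\theta e_1+(1-\theta)e_2,\qquad \bar q=\theta\Delta_1^Te_1+(1-\theta)\Delta_2^Te_2,$$

where $\theta\in(0,1)$ is such that $\bar e\ne0$. Then $\|\bar e\|<\rho$.

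For $A$ in the affine space $\mathcal A=\{A:A^T\bar e=-\bar q\}$, take $b=Ax_0-r$. We have

$$\theta(A+\Delta_1)^Te_1+(1-\theta)(A+\Delta_2)^Te_2=0. \tag{4}$$

Thus $x_0$ minimizes the weighted average of the two squared residuals, with value $\rho^2=J(x_0)^2$, and so it solves (1). Multiplying (4) by $x_0^T$ gives $\bar e^Tb=-\rho^2$.

We claim that some $A\in\mathcal A$ satisfies

$$(A+\Delta)^Te(\Delta)\ne0\quad\text{for all }\Delta\in\mathcal W. \tag{5}$$

Fix $A_0\in\mathcal A$. Since $\dim D\le n$, we can choose an $N\times n$ matrix $B$ with $B^T\bar e=0$ as follows.

- If $\bar e\notin D$, make $B^T$ injective on $D$.
- If $\bar e\in D$, make $Bx_0=0$ and $D\cap\ker B^T=\operatorname{span}\{\bar e\}$.

Suppose (5) fails for every $A_0+tB$, with corresponding residuals $e_t$. Then $B^Te_t=O(1/t)$. Any limit point $e$, as $t\to\infty$, therefore satisfies

$$\|e\|=\rho,\qquad e-\bar e\in D\cap\ker B^T.$$

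In the first case $e=\bar e$. In the second case $e$ is a multiple of $\bar e$, and $b$ does not depend on $t$. Multiplying the orthogonality equation for $e_t$ by $x_0^T$ gives $e_t^Tb=-\rho^2=\bar e^Tb$, so again $e=\bar e$. Both cases contradict $\|\bar e\|<\rho$.

Condition (5) is open in $A$, and full-rank matrices are dense in $\mathcal A$ because $N-1\ge n$. Hence some full-rank $A$, with its vector $b$, admits no saddle point.

The same is true for all nearby data. Otherwise there would be saddle points $(x_l,\Delta_l)$ for data $(A_l,b_l)\to(A,b)$. These are bounded, since $\|A_lx_l-b_l\|\le\|b_l\|$, and a limit point would be a saddle point for $(A,b)$. Finally, (2) defines an open dense set. ◊

## 3. Worst-case residuals

In the absence of small ties, maximizing the residual behaves like a concave problem under a few linear constraints.

**Lemma 2** *Assume $\tau(C)>j$, where $1\le j<N$, and let $\dim V\le j$. For any $r$ and any convex combination $\bar c=\theta c_1+(1-\theta)c_2$ of points of $C$, there is a $c\in C$ with*

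$$P_Vc=P_V\bar c,\qquad \|c+r\|^2\ge\theta\|c_1+r\|^2+(1-\theta)\|c_2+r\|^2.$$

**Proof:** The convex function $\psi(r)=\max_{c\in C}(2r^Tc+\|c\|^2)$ has subdifferential $2\operatorname{conv}F_C(r)$. By the Anderson–Klee theorem [15], the points where a convex function on $\mathbb R^N$ has a subdifferential of dimension at least $j+1$ form a set of $\sigma$-finite $(N-j-1)$-dimensional Hausdorff measure.

The vectors $r$ that produce ties therefore project onto a null subset of $V^\perp$. Consequently, for almost every $r$, there are no ties anywhere on $r+V$. By compactness of $C$, it suffices to treat such $r$ and $c_1,c_2\in\operatorname{ri}C$.

Now consider

$$v\longmapsto\psi(r+v)-2v^T\bar c,\qquad v\in V.$$

This function depends only on the component of $v$ parallel to the affine hull of $C$. It tends to infinity with that component, since $\bar c\in\operatorname{ri}C$. Hence it has a minimizer $v$.

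Write $F_C(r+v)=\{c\}$. Stationarity gives $P_V(c-\bar c)=0$. Moreover,

$$\|c_i+r\|^2+2v^Tc_i\le\|c+r\|^2+2v^Tc,\qquad i=1,2,$$

and averaging these inequalities completes the proof. ◊

**Lemma 3** *If $\tau(C)>1$, then every local maximizer of $\|c+r\|$ over $C$ is global.*

**Proof:** Let $c_0$ be a local maximizer and put $u=c_0+r$. Expanding the squared norm along segments from $c_0$ shows that $u^Tc<u^Tc_0$ for all other $c\in C$.

Suppose $\|c_1+r\|>\|c_0+r\|$. Apply Lemma 2 to $\theta c_1+(1-\theta)c_0$ with $V=\operatorname{span}\{u\}$. We obtain points $c_\theta$ with $\|c_\theta+r\|>\|c_0+r\|$ and $u^Tc_\theta\to u^Tc_0$ as $\theta\downarrow0$. Compactness forces $c_\theta\to c_0$, a contradiction. ◊

The same lemma restricts the curvature of $C$.

**Lemma 4** *Assume $\tau(C)>j$, where $1\le j<N$. At every $w\notin C$ where $\pi$ is differentiable, the largest eigenvalue of $D\pi(w)$ has multiplicity at least $j$. In particular, $\mu(C)\ge j$.*

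**Proof:** Let $\phi=\frac12\operatorname{dist}(\cdot,C)^2$. Its gradient at $w$ is $u=w-\pi(w)$, and its Hessian there is $Q=I-D\pi(w)$. Since $\pi$ is constant along the normal ray, $Qu=u$.

Suppose the smallest eigenvalue of $Q$ has an eigenspace $E$ with $\dim E<j$. This eigenvalue is less than one, so $E\perp u$. Set $V=E\oplus\operatorname{span}\{u\}$. Choose $\kappa$ strictly between the two smallest distinct eigenvalues of $Q$, and let

$$z=-\frac{\kappa\epsilon^2}{2\|u\|^2}\,u.$$

Uniformly for $y\perp u$ with $\|y\|=\epsilon$,

$$\phi(w+z+y)-\phi(w)=\tfrac12\big(y^TQy-\kappa\epsilon^2\big)+o(\epsilon^2). \tag{6}$$

The set $C'=\{\phi\le\phi(w)\}=C+\|u\|\mathbb B$ satisfies $\tau(C')=\tau(C)$, since $F_{C'}(r)$ is a dilation of $F_C(r)$ about $-r$. By (6), for a unit vector $e\in E$ and small $\epsilon$, both $w+z\pm\epsilon e$ belong to $C'$.

Apply Lemma 2 to their midpoint, with $r=-w$. It gives $w+z+y\in C'$ for some $y\in V^\perp$ with $\|y\|\ge\epsilon$. By convexity we can shorten $y$ to length $\epsilon$. But then (6) is positive, a contradiction.

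For the last assertion, note that $D\pi=I$ in the interior of $C$ and that the boundary of $C$ is null. ◊

## 4. The orthogonality condition

We now pass from the local condition to a saddle point. Recall that a nonempty space is $(j-1)$-connected if every continuous map into it from a sphere of dimension at most $j-1$ extends to the ball.

**Sets of damaging perturbations.**

For given $C$ and $r$, the parallelogram law gives

$$g(c,w)\triangleq\tfrac12\|w+r\|^2-\|w-c\|^2=\|c+r\|^2-\tfrac12\|w-2c-r\|^2. \tag{7}$$

Thus $g$ is concave in each argument separately. Define

$$G_r(w)=\max_{c\in C}g(c,w)=\tfrac12\|w+r\|^2-\operatorname{dist}(w,C)^2.$$

Its gradient is $r+2\pi(w)-w$, and it tends to $-\infty$ as $\|w\|\to\infty$, locally uniformly in $r$.

If $w$ is a local maximizer of $G_r$, then $(\pi(w),w)$ is a local maximizer of $g$. By (7), it follows that

$$w=2\pi(w)+r,\quad\text{and }\pi(w)\text{ locally maximizes }\|c+r\|\text{ on }C. \tag{8}$$

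**Lemma 5** *Assume either $j=1$ and $\tau>1$, or $j\ge2$ and $\mu\ge j$. Then, for all $x,r,t$, the set*

$$\{\Delta\in\operatorname{ri}\mathcal U:\ \|\Delta x+r\|^2>t\} \tag{9}$$

*is empty or $(j-1)$-connected.*

**Proof:** Take $C=\mathcal Ux$, and consider the relatively open set

$$\{(\Delta,w)\in\operatorname{ri}\mathcal U\times\mathbb R^N:\ g(\Delta x,w)>t\}.$$

Its two projections are (9) and $\{G_r>t\}$, and both have convex fibers. Each projection has a continuous section, obtained by combining locally constant choices with a partition of unity. Linear contraction of the fibers shows that both projections are homotopy equivalences. We may therefore study $\{G_r>t\}$.

It is enough to approximate $G_r$ by functions whose nonempty superlevel sets, at a dense set of levels, have the required connectivity. The approximation must be uniform on a large ball, outside which all the functions stay below $t$. Indeed, the compact image of a sphere in $\{G_r>t\}$ then lies in one of these superlevel sets, itself contained in $\{G_r>t\}$.

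*Case $j=1$.* For almost every $r'$, the set $F_C(r')$ is a point. By (8) and Lemma 3, $G_{r'}$ then has only one local maximizer. Each component of a strict superlevel set is bounded and open, so it contains a local maximizer. These superlevel sets are therefore path connected, and we let $r'\to r$.

*Case $j\ge2$.* A Lipschitz map of $\mathbb R^N$ into itself sends null sets, and the set where its derivative is singular, to null sets [16]. Apply this to $w\mapsto w-2\pi(w)$. For almost every $r'$, every critical point of $G_{r'}$ has an invertible Hessian $2D\pi-I$ whose largest eigenvalue has multiplicity at least $j$. The number of positive eigenvalues is thus zero or at least $j$. The critical points are isolated and form a compact set, so there are finitely many.

We can smooth $G_{r'}$ without changing its critical points or their Hessians. In coordinates $z$ centered at one of them, the remainder $R$ of the quadratic Taylor expansion satisfies

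$$R=o(\|z\|^2),\qquad \nabla R=o(\|z\|).$$

Subtract $\chi(z/s)R(z)$, where the smooth cutoff $\chi$ equals one on $\mathbb B$ and vanishes outside $2\mathbb B$. The change in the gradient is $o(\|z\|)$, so no critical point is created when $s$ is small. The function is now quadratic near each critical point. A sufficiently fine smooth $C^1$ approximation elsewhere gives a Morse function $\tilde G$, uniformly as close to $G_{r'}$ as we wish.

By [17, Theorem 3.5], each regular superlevel set of $\tilde G$, and $\mathbb R^N$ itself, has the homotopy type of a cell complex with one cell for each critical point that it contains. The dimension of the cell is the number of positive Hessian eigenvalues. There are no cells of dimensions $1,\ldots,j-1$. Since $j\ge2$ and $\mathbb R^N$ is connected, there is exactly one cell of dimension zero. Every nonempty regular superlevel set is therefore $(j-1)$-connected. ◊

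**Least-favorable models.**

The next result produces (3) when $k=1$.

**Lemma 6** *Assume that all nonempty sets (9) are $(j-1)$-connected, which is no restriction when $j=0$. Let $k(j+1)>n$. Then, for any data satisfying (2) and any solution $\hat x$, there are $\Delta_1,\ldots,\Delta_k\in\mathcal U$ attaining $J(\hat x)$, and nonnegative weights $\theta_l$ with sum one, such that*

$$\sum_{l=1}^k\theta_l(A+\Delta_l)^T\big[(A+\Delta_l)\hat x-b\big]=0. \tag{10}$$

**Proof:** The $k$-fold join $\mathcal O^{*k}$ of a set $\mathcal O\subset\mathcal U$ consists of the formal mixtures $\sigma=(\theta_l,\Delta_l)_{l\le k}$ of its elements, where entries of weight zero are ignored. If $\mathcal O$ is $(j-1)$-connected, then its join is $(k(j+1)-2)$-connected [18, Lemma 2.3], and hence $(n-1)$-connected. Put

$$f(x,\sigma)=\sum_l\theta_l\|(A+\Delta_l)x-b\|^2.$$

This is a convex quadratic in $x$ whose coefficients are continuous in $\sigma$.

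Fix $\epsilon>0$ and a cube $X\subset\mathbb R^n$. Triangulate $X$ so finely that each $\|(A+\Delta)x-b\|^2$ varies by less than $\epsilon$ on every simplex. For a simplex $S$ with barycenter $x_S$, define the nonempty set

$$\mathcal O_S=\big\{\Delta\in\operatorname{ri}\mathcal U:\ \|(A+\Delta)x_S-b\|^2>J_*^2-(1+\dim S)\epsilon\big\}.$$

If $S'$ is a face of $S$, then $\mathcal O_{S'}\subset\mathcal O_S$. Starting at the vertices and extending over simplices of increasing dimension, we obtain a continuous map $\sigma(\cdot)$ that sends each $S$ into $\mathcal O_S^{*k}$. In particular,

$$f(x,\sigma(x))\ge J_*^2-(n+2)\epsilon\qquad\text{on }X.$$

Let $\pi_X$ be the projection onto $X$, and let $\nabla_1$ denote the gradient in the first argument. By Brouwer's theorem, the map

$$x\longmapsto\pi_X\big(x-\nabla_1f(x,\sigma(x))\big)$$

has a fixed point $x'$. This point minimizes $f(\cdot,\sigma(x'))$ over $X$. Hence the single mixture $\sigma(x')$ has cost at least $J_*^2-(n+2)\epsilon$ throughout $X$.

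Let $\epsilon\downarrow0$ and $X\uparrow\mathbb R^n$. Compactness of the weights and of $\mathcal U^k$ gives a mixture $\sigma$ with $f(x,\sigma)\ge J_*^2$ for all $x$. Since $f(\hat x,\sigma)\le J_*^2$, the point $\hat x$ minimizes $f(\cdot,\sigma)$, which is (10). Every perturbation of positive weight attains $J(\hat x)$, and those of weight zero can be replaced by one that does. ◊

## 5. Statement of the solution

**Theorem 1** *Let $N>n$, and let $\mathcal U\neq\{0\}$ be compact and convex with $0\in\mathcal U$.*

I. *The set $\mathcal U$ has the orthogonality property if, and only if, $\tau>n$.*

II. *For $n\ge2$, it has the property if, and only if, $\mu\ge n$.*

III. *If the property fails, it fails on a nonempty open set of data.*

IV. *Under (2), every solution of (1) satisfies (10) with $k=\lfloor n/\tau\rfloor+1$ worst-case perturbations.*

**Proof:** Take $j=\tau-1<N$. The hypothesis of Lemma 6 holds trivially if $j=0$, by Lemma 5 if $j=1$, and by Lemmas 4 and 5 if $j\ge2$. This proves IV. If $\tau>n$, then $k=1$, so IV and Lemma 1 prove I and III.

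For II, the property gives $\tau>n$, and hence $\mu\ge n$ by Lemma 4. Conversely, if $\mu\ge n\ge2$, apply Lemmas 5 and 6 with $j=n$ and $k=1$. ◊

The restriction in II is necessary, since $\mu\ge1$ always holds. Part IV ranges from the Carathéodory bound of $n+1$ models, when $\tau=1$, to a single model. By I it is optimal when $\tau>n/2$; we do not claim optimality for smaller $\tau$.

No nontrivial polytope, such as a set of entrywise interval bounds, has the property. Indeed, for suitable $x$ the function $\psi$ of Lemma 2 is polyhedral and not affine. Its kinks then have dimension $N-1$, which forces $\tau=1$ by the Anderson–Klee theorem. The property also fails whenever $\dim\mathcal U\le n$.

With one redundant equation and symmetric uncertainty, the regularized form of the cost found in [1] is the only possibility.

**Corollary 1** *If $N=n+1$ and $\mathcal U=-\mathcal U$, then the orthogonality property holds if, and only if, every $\mathcal Ux$ is a ball centered at zero. In that case $J(x)=\|Ax-b\|+\varphi(x)$ for a seminorm $\varphi$.*

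**Proof:** Assume the property, and let $c$ be a longest vector of $\mathcal Ux$. For any unit vector $u$, apply Lemma 2 to the midpoint of $\pm c$, with $r=0$ and $V=u^\perp$. It gives $\pm\|c\|u\in\mathcal Ux$, so this set is a ball. Its radius is $\varphi(x)=\max_\Delta\|\Delta x\|$. Conversely, the only tie of a ball is its whole boundary, of affine dimension $N>n$. ◊

## 6. Multiple sources of uncertainties

Assume from now on that $N>n\ge2$. Given nonzero matrices $L_i,R_i$, consider

$$\mathcal U=\Big\{\sum_{i=1}^KL_i\Delta_iR_i:\ \|\Delta_i\|\le\eta_i\Big\}. \tag{11}$$

Let $\Omega=\{u:L_i^Tu\ne0\text{ for all }i\}$. With $P_y^\perp=I-yy^T/\|y\|^2$, define

$$H(\lambda,u)=\sum_{i=1}^K\lambda_i\,L_i\,P^\perp_{L_i^Tu}\,L_i^T,\qquad u\in\Omega.$$

**Theorem 2** *The set (11) has the orthogonality property for all bounds $\eta_i\ge0$ if, and only if, both of the following hold:*

(a) *$\operatorname{rank}L_i>n$ for every $i$;*

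(b) *the largest eigenvalue of $H(\lambda,u)$ has multiplicity at least $n$ for all positive $\lambda_i$ and all $u\in\Omega$.*

**Proof:** With $\gamma_i=\eta_i\|R_ix\|$, we have $\mathcal Ux=\sum_i\gamma_iL_i\mathbb B$. Its support function is $h(u)=\sum_i\gamma_i\|L_i^Tu\|$, whose Hessian on $\Omega$ is $H(\lambda,u)$ with $\lambda_i=\gamma_i/\|L_i^Tu\|$.

On $\Omega$, the relation $u=w-\pi(w)$ is equivalent to $w=u+\nabla h(u)$. The inverse function theorem gives

$$D\pi(w)=H(I+H)^{-1}. \tag{12}$$

Suppose the property holds for all bounds. Retaining only source $i$ gives $n<\tau\le\operatorname{rank}L_i$. Choosing $x$ with all $R_ix\ne0$, we can realize any $\lambda$ by adjusting the bounds. Lemma 4 and (12) then give (b).

Conversely, (b) extends by continuity to nonnegative $\lambda_i$. By (12), it gives the required multiplicity wherever $w-\pi(w)\in\Omega$. The remaining points lie in the zero sets of the Lipschitz maps $L_i^T(w-\pi(w))$. The derivative of a Lipschitz map vanishes almost everywhere on its zero set [16]. Thus $L_i^T(I-D\pi)=0$ almost everywhere there, and one is an eigenvalue of $D\pi$ with multiplicity at least $\operatorname{rank}L_i$. Hence $\mu\ge n$. ◊

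The test does not involve the $R_i$. In the setting of [1] all $L_i=I$, so $H$ is a multiple of $P_u^\perp$ and the multiplicity is $N-1\ge n$. This gives (3) for regular and boundary solutions alike.

More generally, suppose source $i$ perturbs a submatrix with row set $S_i$, and that perturbations add where the submatrices overlap.

**Corollary 2** *Such a structure has the orthogonality property for all bounds if, and only if, every nonempty intersection of one or more of the $S_i$ contains more than $n$ rows.*

**Proof:** Let $T=\bigcap_{i\in I}S_i$ be nonempty. Arrange that $\gamma_i=1$ on $I$ and $\gamma_i=0$ elsewhere. The longest vectors of $\mathcal Ux$ are then the vectors of length $|I|$ supported on $T$. They form a tie of dimension $|T|$, which proves necessity.

Conversely, (a) is immediate. For (b), choose a row where the diagonal matrix $M=\sum_i\lambda_iL_iL_i^T$ attains its largest entry $\nu$. Let $I$ list the sources containing that row, and define $T$ as above. Since all $\lambda_i>0$, no other source meets $T$. Every $z\perp u$ supported on $T$ therefore satisfies $Hz=\nu z$. Since $H\preceq M$, the largest eigenvalue has multiplicity at least $|T|-1\ge n$. ◊

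For unrestricted $L_i$, evaluating $J(x)$ includes the NP-hard problem of maximizing a convex quadratic over a cube. Structures that pass the test can be handled by local search.

**Corollary 3** *Assume (a) and (b), fix $x$, and scale so that $\|Ax-b\|+\sum_i\gamma_i\|L_i\|\le1$. For $0<\epsilon<1$, the value $J(x)$ can be found within $6\epsilon$ in a number of steps polynomial in $K/\epsilon$, each using matrix products and at most one eigenvector computation.*

**Proof:** Put $r=Ax-b$, $B_i=\gamma_iL_i$, $\beta=\epsilon/K$, and $\delta=\beta^2/4$. Discard the sources with $\|B_i\|<\beta$, which changes the value by at most $\epsilon$. We maximize $f(u)=r^Tu+h(u)\le1$ over unit vectors, starting with $f(u)\ge0$.

If a unit vector $z$, a step $0<s<1$, and a number $a>0$ satisfy

$$f(u+sz)+f(u-sz)\ge(2+s^2)f(u)+a, \tag{13}$$

then one of the normalized points $u\pm sz$ improves $f$ by at least $a/3$. This is because their norms sum to at most $2+s^2$. Repeatedly apply the first available step below.

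1. If some $\|B_i^Tu\|<\delta$, take a leading left singular vector $z$ of $B_i$. By convexity of the other terms, (13) holds with $s=\beta$ and $a=\beta^2/2$.
2. If $p=r+\nabla h(u)$ satisfies $\|p-f(u)u\|>\epsilon$, move to $p/\|p\|$. The new value is at least $\|p\|\ge f(u)+\epsilon^2/2$.
3. If $\nabla^2h(u)$ has an eigenvalue above $f(u)+\epsilon$, take its eigenvector $z$. The third derivative of $h(u+sz)$ is bounded by $12/\delta^2$ for $|s|\le\delta/2$. Hence (13) holds with $s=\epsilon\delta^2/8$ and $a=s^2\epsilon/2$.

The process stops after polynomially many steps. At the final point, put $t=f(u)+2\epsilon$, $c=\nabla h(u)$, and $r'=tu-c$, so that $\|r'-r\|\le3\epsilon$. By (12), $c+tu$ is a critical point of $G_{r'}$ with negative-definite Hessian. By (8) and Lemma 3, the worst-case residual for $r'$ is $t$. Therefore $f(u)\le J(x)\le f(u)+6\epsilon$. ◊

## 7. Two Applications

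Both examples concern the uncertainty structure. As in the definition of the orthogonality property, the nominal matrix ranges over all matrices satisfying (2).

The first example extends the co-channel problem of [1] to users with spreading codes. Each of $K\ge2$ users sends a real symbol $x_i$, using a nonzero code $s_i\in\mathbb R^p$, to an array of $m$ antennas, where $pm>K$. Errors in the array gains perturb the received vector by

$$\sum_{i=1}^Kx_i\,(s_i\otimes\delta a_i),\qquad\|\delta a_i\|\le\eta_i.$$

Let $d$ be the dimension of the span of the codes.

**Corollary 4** *The orthogonality property holds for all bounds if $m\ge K+d$. If no two codes are orthogonal, this condition is also necessary.*

**Proof:** Here $n=K$ and $L_i=s_i\otimes I_m$. The vectors $y_i=L_i^Tu$ span at most $d$ dimensions, and

$$H=\sum_i\lambda_is_is_i^T\otimes P_{y_i}^\perp\ \preceq\ \Gamma\otimes I_m,\qquad\Gamma=\sum_i\lambda_is_is_i^T.$$

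Let $v$ be an eigenvector for the largest eigenvalue $\nu$ of $\Gamma$. Whenever $y$ is orthogonal to all $y_i$, we have $H(v\otimes y)=\nu(v\otimes y)$. The multiplicity is thus at least $m-d$, and Theorem 2 gives sufficiency.

For necessity, (a) requires $m>K\ge d$. Take $\lambda=(1,\epsilon,\ldots,\epsilon)$ with $\epsilon$ small. Then $\nu$ is simple and $v$ is nearly parallel to $s_1$, so all $v^Ts_i\ne0$. Choose $u$ so that $s\mapsto(s^T\otimes I_m)u$ is injective on the span of the codes. Equality in $z^THz\le\nu\|z\|^2$ now holds exactly for the vectors $v\otimes y$ above. The multiplicity is $m-d$, and (b) requires $m-d\ge K$. ◊

With identical codes, which is the model of [1], $K+1$ antennas suffice. With linearly independent, pairwise correlated codes, the threshold is exactly $2K$.

The second example is the restoration of an image line $x\in\mathbb R^n$ from its full convolution with an uncertain blur of length $p\ge2$. If the error in the blur has norm at most $\eta>0$, then $\mathcal Ux=\eta T(x)\mathbb B$, where $T(x)$ is the $(n+p-1)\times p$ convolution matrix of $x$.

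For an $x$ with positive entries, $T(x)^TT(x)$ is nonnegative and irreducible, so its largest eigenvalue is simple. The ellipsoid $\mathcal Ux$ then has exactly two longest vectors, and $\tau=1$. Thus the exact description of the blur errors never has the orthogonality property, however small $\eta$ is. Enclosing those errors in a spectral-norm ball restores the property, at the price of admitting perturbations that are not convolutions.
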